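\documentclass[11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathtt{rank}}
\newcommand{\prank}{\mathtt{rank}_{\mathtt{psd}}}
\newcommand{\fro}[1]{\|#1\|_F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{The PSD-rank of nearly constant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
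Lee, Wei and de Wolf showed that the $n$-by-$n$ nonequality matrix has positive semidefinite rank (PSD-rank) about $\sqrt n$, the least possible for a matrix of full rank. We ask how far one can move from the all-ones matrix before this phenomenon disappears. We prove that if every column of a nonnegative $n$-by-$n$ matrix is within squared Euclidean distance $s$ of the all-ones vector, then its PSD-rank is at most $(1+o(1))\sqrt n+O(s\log^5 n)$. The factorization is exact and the matrix may have zero entries, so this covers every Boolean matrix with at most $s$ zeros per column. The first term is optimal including its constant, and the second is optimal up to the logarithmic factor. As an application, we show that a random matrix with independent, identically distributed bounded entries of mean $1$ and variance $\sigma^2\gg 1/n$ has PSD-rank $\sqrt n+\sigma^2 n$, up to logarithmic factors.
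\end{abstract}

\section{Introduction}

\subsection{Background}

The \emph{PSD-rank} of a nonnegative matrix $A$, written $\prank(A)$, is the least $r$ for which there are $r$-by-$r$ complex positive semidefinite matrices $E_i$ and $F_j$ with $A(i,j)=\Tr(E_iF_j)$. For the slack matrix of a polytope, it measures the size of the smallest semidefinite formulation \cite{GPT13,FMP+12}. For a matrix whose columns are probability distributions, it is the smallest dimension of a quantum system on which a single measurement can produce all of these distributions \cite{LWW17}.

A dimension count shows that $\prank(A)\geq\sqrt{\rank(A)}$. Much of the work on PSD-rank looks for matrices that lie far above this bound, such as the slack matrices of generic polytopes \cite{GRT15} and of the cut polytope \cite{LRS15}. Matrices that meet it are interesting for a different reason. They have the largest possible quantum advantage over the ordinary rank, and their factorizations must use essentially every one of the $r^2$ real dimensions available.

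Lee, Wei and de Wolf \cite{LWW17} showed that the $n$-by-$n$ nonequality matrix $J-I$, where $J$ is the all-ones matrix, has PSD-rank $\sqrt n+O(1)$. The corresponding result for real factorizations is in \cite{FGP+15}. Lee, Wei and de Wolf also gave a bound of $O(c\sqrt n)$ for the matrix $M_c=J+(c-1)I$ with $c\geq 2$. Their constructions use Latin squares and set systems, and are tailored to matrices with a single exceptional entry in each column.

This suggests a question that we have not found in the literature. \emph{Is nonequality special, or does every matrix close to $J$ have PSD-rank about $\sqrt n$? If the latter, how close is close enough?} The first case to consider is a Boolean matrix with $k$ zeros per column. It is an entry-wise product of $k$ matrices with one zero per column, so the result on nonequality gives a bound of roughly $n^{k/2}$. This is useless already for $k=2$.

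\subsection{Our results}

We show that the relevant measure of closeness is the Euclidean distance of the columns from the all-ones vector. Let $A$ be a nonnegative $n$-by-$m$ matrix with $\sum_i(A(i,j)-1)^2\leq s$ for every $j$, where $s\geq1$. Our main result (Theorem~\ref{thm:main}) is that
\[
\prank(A)\leq\sqrt n+O\big(s\log^5(2mn)\big)+O(n^{0.263}).
\]
The last term comes only from rounding up to a prime. For square matrices of full rank, the rank bound is therefore asymptotically exact whenever $s=o(\sqrt n/\log^5 n)$. One may put almost $\sqrt n$ zeros anywhere in each column, or change every entry by almost $n^{-1/4}$, or do both. In quantum terms, any $n$ distributions on $n$ outcomes with $\chi^2$-divergence $o(n^{-1/2}\log^{-5}n)$ from uniform can be stored exactly in dimension $(1+o(1))\sqrt n$. If they are linearly independent, a classical system needs $n$ states.

We then show that the bound cannot be improved much. There are Boolean matrices with $s$ zeros per column and PSD-rank $\sqrt n+\Omega(s)$. Hence for $n^{0.263}\leq s\leq n$, the largest PSD-rank among the square matrices above is $\sqrt n+\tilde\Theta(s)$, where the tilde hides powers of $\log n$.

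The dependence on $s$ is also right for typical matrices, including matrices without zeros. A random matrix with bounded entries of mean $1$ and variance $\sigma^2\gg1/n$ has PSD-rank $\tilde\Theta(\sqrt n+\sigma^2n)$, whatever the distribution of its entries (Theorem~\ref{thm:random}). Its PSD-rank stays at $(1+o(1))\sqrt n$ until $\sigma$ reaches about $n^{-1/4}$, and then grows in proportion to the variance. We also determine the order of the PSD-rank of disjointness for sets of constant size.

The upper bound uses the equiangular vectors obtained from Singer difference sets \cite{Sin38,XZG05}. Links between equiangular vectors and factorizations with rank-one factors appear in \cite{GG21}. Our correction step adapts the ``golfing scheme'' that Gross \cite{Gro11} introduced for low-rank matrix recovery. Fitting an ellipsoid to random points \cite{BMMP23} is a related feasibility problem, but there all prescribed values equal $1$, and our main difficulty is with the value $0$. The lower bound for random matrices combines random projections, applied to PSD-factorizations by Stark and Harrow \cite{SH16}, with the counting of sign patterns as in \cite{AFR85}.

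\section{Preliminaries}

For a matrix $Z$, we write $\|Z\|$ for the operator norm and $\fro{Z}$ for the Frobenius norm. We regard the $d$-by-$d$ Hermitian matrices as a real vector space with inner product $\Tr(ZZ')$.

\subsection{PSD-rank}

The PSD-rank of a matrix is at most its number of rows. It does not increase when we pass to a submatrix, it is subadditive, and it is submultiplicative under tensor product. We need three known lower bounds.

\begin{fact}[\cite{GPT13,LWW17}]\label{ft:lower}
Let $A$ be a nonnegative matrix.
\begin{enumerate}
\item $\prank(A)\geq\sqrt{\rank(A)}$.
\item If each column of $A$ sums to $1$, then $\prank(A)\geq\sum_i\max_jA(i,j)$.
\item If $A=\begin{bmatrix}A_1&A_2\\A_3&0\end{bmatrix}$, then $\prank(A)\geq\prank(A_2)+\prank(A_3)$.
\end{enumerate}
\end{fact}

\subsection{Probabilistic background}

Azuma's inequality says that a sum of $k$ real martingale differences, each bounded in absolute value by $b$, has absolute value at least $t$ with probability at most $2\exp(-t^2/(2kb^2))$. We also use two forms of the matrix Bernstein inequality, stated with common constants.

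\begin{fact}[{\cite[Theorem~1.4]{Tro12}, \cite[Corollary~10.3]{MJC+14}}]\label{ft:bernstein}
Let $Z_1,\ldots,Z_M$ be $D$-by-$D$ Hermitian matrices, and suppose that one of the following holds.
\begin{enumerate}
\item The $Z_i$ are independent with mean zero, $\|Z_i\|\leq b$, $\|\sum_i\E Z_i^2\|\leq V$, and $Z=\sum_iZ_i$.
\item The $Z_i$ are fixed and sum to zero. A vector $x\in\R^M$ satisfies $\|x\|_\infty\max_i\|Z_i\|\leq b$ and $\|x\|_2^2\,\|\frac1M\sum_iZ_i^2\|\leq V$, and $Z=\sum_ix_iZ_{\pi(i)}$ for a uniformly random permutation $\pi$.
\end{enumerate}
Then $\Pr[\|Z\|\geq t]\leq2D\exp\big(-t^2/(12V+6bt)\big)$ for every $t>0$.
\end{fact}

The next two facts are needed only for the lower bound on random matrices.

\begin{fact}[\cite{JL84}]\label{ft:jl}
Given $M\geq2$ vectors in $\C^r$ and $0<\delta<1$, there is a linear map $\C^r\to\C^t$ with $t=O(\delta^{-2}\log M)$ that preserves each of their squared norms up to a factor $1\pm\delta$.
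\end{fact}

\begin{fact}[\cite{War68}, see \cite{Alo95}]\label{ft:warren}
A list of $M$ real polynomials of degree at most $D$ in $h\leq M$ variables takes at most $(8eDM/h)^h$ sign patterns in $\{-,0,+\}^M$.
\end{fact}

\section{A measurement from a difference set}\label{sec:frame}

Let $q$ be a prime power, and put $d=q+1$ and $N=q^2+q+1$. Singer \cite{Sin38} constructed a set $T\subset\Z_N$ of size $d$ such that every nonzero residue is a difference of two elements of $T$ in exactly one way. With $\omega=e^{2\pi\mathrm{i}/N}$, define for $u\in\Z_N$
\[
\psi_u=\frac1{\sqrt d}(\omega^{ut})_{t\in T}\in\C^d,\qquad P_u=\psi_u\psi_u^*,\qquad O_u=\frac{P_u-\alpha I}{\sqrt{1-\mu}},
\]
where $\mu=(d-1)/d^2$ and $\alpha=(1-d^{-1/2})/d$. The row factors in our factorizations will be among the $P_u$.

\begin{lemma}\label{lem:frame}
We have $\sum_uP_u=\frac NdI$, and $\Tr(P_uP_v)=\mu$ for $u\neq v$. The matrices $O_u$ are orthonormal, and $\sum_uO_u^2\preceq dI$.
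\end{lemma}

\begin{proof}
The first identity is the orthogonality of characters. For $u\neq v$, the property of $T$ gives $d^2\Tr(P_uP_v)=d+\sum_{x\neq0}\omega^{(u-v)x}=d-1$. Since $d\alpha^2-2\alpha=-\mu$, we get $(1-\mu)\Tr(O_uO_v)=\Tr(P_uP_v)-\mu$ for all $u,v$, which is orthonormality. Finally, $O_u^2$ is a linear combination of $P_u$ and $I$ with coefficients independent of $u$. So $\sum_uO_u^2$ is a multiple of $I$, and its trace is $N\leq d^2$.
\end{proof}

With one exceptional entry per column, nothing more is needed.

\begin{example}\label{ex:Mc}
Let $n\leq N$ and $0\leq c\leq d$. The matrix $F_j=I+\frac{c-1}{1-\mu}(P_j-\mu I)$ has eigenvalues $c$ and $\frac{1-c\mu}{1-\mu}\geq0$, and $\Tr(P_iF_j)=M_c(i,j)$. Hence $\prank(M_c)\leq d$. For $c\neq1$, Fact~\ref{ft:lower} gives the lower bounds $\sqrt n$ and $nc/(n+c-1)$. The ratio of consecutive primes tends to $1$, so $\prank(M_c)=(1+o(1))\max\{\sqrt n,c\}$ whenever $c\neq1$ and $c=o(n)$.
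\end{example}

For a general column $a$, the matrix $F=I+\sum_i\frac{a_i-1}{1-\mu}(P_i-\mu I)$ still has the right values $\Tr(P_iF)=a_i$. However, it fails to be positive semidefinite already for a Boolean column with two zeros. The reason is that if $F\succeq0$ and $\Tr(P_iF)=0$, then $F\psi_i=0$. Each zero thus imposes about $2d$ real conditions on $F$, instead of one. We will pay for $k$ zeros by leaving about $kd$ of the $P_u$ unused, so that their values can be chosen freely. Solving $d^2\approx n+kd$ suggests the answer $d=\sqrt n+O(k)$.

\section{An upper bound for nearly constant matrices}\label{sec:upper}

In this section we assign the rows to the $P_u$ at random. Given a column, we restrict to the orthogonal complement of the vectors assigned to its zeros. We first show that the other vectors remain almost equiangular there, and then use the unassigned vectors to remove the error.

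We fix positive integers $n,m$ and a real $s\geq1$, and put $L=\ln(2mn)$. Let $\beta$ be a sufficiently large absolute constant, and let $C$ be sufficiently large in terms of $\beta$. In the three lemmas below, $q$ is a prime power with
\begin{equation}\label{eq:q}
\sqrt n+CsL^5\leq q<n,
\end{equation}
and the constants in $O(\cdot)$ do not depend on $\beta$ or $C$. We keep the notation of Section~\ref{sec:frame} and set
\[
\eta=\frac1{\beta L},\qquad k=\left\lceil\frac s{\eta^2}\right\rceil,\qquad\tau=\frac{\beta\sqrt{kL}}d,\qquad f=\lceil6\beta^3kL^3d\rceil.
\]
Here $k$ will bound the number of zeros, and $f$ will be the number of unassigned vectors. Note that $\beta^2L^2\leq k\leq2\beta^2sL^2$ and $N-n\geq q(q-\sqrt n)\geq CsL^5q$. By the choice of $C$, the numbers $d$ and $L$ are as large as we wish, $kL^3/d$ is as small as we wish, and
\begin{equation}\label{eq:params}
\frac1d\leq\tau\leq\min\left\{\frac kd,\frac1{\sqrt d}\right\},\qquad n\leq N-f,\qquad f+k\leq\frac N2,\qquad N\leq d^2\leq e^{2L}.
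\end{equation}
For matrices of size at most $d^2$, Fact~\ref{ft:bernstein} gives $\|Z\|=O(\sqrt{VL}+bL)$ except with probability $e^{-10L}$. We always use it in this form.

\subsection{Projecting out a random set of vectors}

For $S\subset\Z_N$ with $|S|\leq k$, let $U=\Z_N\setminus S$, and let $Q$ be the projector onto the orthogonal complement of $\{\psi_u:u\in S\}$. Put
\[
\theta=1-\frac{|S|}d,\qquad X(u,v)=\frac{\psi_u^*Q\psi_v}\theta.
\]

\begin{definition}
The set $S$ is \emph{good} if $|X(u,v)-\psi_u^*\psi_v|\leq\tau$ for all $u,v\in U$, including $u=v$.
\end{definition}

This condition is analogous to strong incoherence in matrix completion \cite{CT10}.

\begin{lemma}\label{lem:good}
A uniformly random set of any given size at most $k$ is good with probability at least $1-e^{-5L}$.
\end{lemma}

\begin{proof}
Choose the elements one at a time. Let $S_i$ consist of the first $i$ of them, and define $U_i,Q_i,\theta_i,X_i$ accordingly. The set $S_0$ is good. Suppose $S_i$ is good. Then for distinct $u,a\in U_i$ we have
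\begin{equation}\label{eq:small}
|X_i(u,a)|\leq\frac2{\sqrt d},\qquad|X_i(a,a)-1|\leq\tau.
\end{equation}
If the next element is $a$, then $Q_{i+1}=Q_i-Q_iP_aQ_i/(\psi_a^*Q_i\psi_a)$, and therefore
\begin{equation}\label{eq:step}
X_{i+1}(u,v)-X_i(u,v)=\frac{\theta_i}{\theta_{i+1}}\left(\frac{X_i(u,v)}{d\theta_i}-\frac{X_i(u,a)X_i(a,v)}{X_i(a,a)}\right).
\end{equation}
Fix $u$ and $v$. Let $\zeta_i$ equal (\ref{eq:step}) if $S_0,\ldots,S_i$ are all good and $u,v\in U_{i+1}$, and let $\zeta_i=0$ otherwise. By (\ref{eq:small}), $|\zeta_i|=O(1/d)$.

We next bound the mean of $\zeta_i$ given the first $i$ elements. We may assume that $S_0,\ldots,S_i$ are good and $u,v\in U_i$. For $a\in U_i\setminus\{u,v\}$, replacing the denominator $X_i(a,a)$ by $1$ changes (\ref{eq:step}) by $O(\tau/d)$. From $\sum_aP_a=\frac NdI$ we get
\[
\sum_{a\in\Z_N}\left(\frac{X_i(u,v)}{d\theta_i}-X_i(u,a)X_i(a,v)\right)=0.
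\]
The terms with $a\in S_i$ have $X_i(u,a)=0$ and contribute $O(k/d)$ in total. Those with $a\in\{u,v\}$ contribute $O(1)$. The remaining terms thus sum to $O(1)$, and the conditional mean of $\zeta_i$ is $O(1/N+\tau/d)=O(\tau/d)$. Over at most $k$ steps these means add up to $O(k\tau/d)\leq\tau/2$ in absolute value.

If $S_j$ is the first set that is not good, then $|\sum_{i<j}\zeta_i|>\tau$ for some pair $u,v$. Apply Azuma's inequality to the real and imaginary parts of the centered $\zeta_i$. For fixed $j,u,v$, it bounds the probability of this event by $4\exp(-\Omega(\tau^2d^2/k))=4\exp(-\Omega(\beta^2L))$. A union bound over at most $kN^2$ choices completes the proof.
\end{proof}

\subsection{Correcting small errors}

Fix a good set $S$. Let $W\subset U$ be a set of size $f$, which will index the unassigned vectors, and put $R=U\setminus W$.

\begin{definition}
A Hermitian matrix $Y$ \emph{fits} a real vector $\xi$, indexed by $U$ or by $R$, if $Y=QYQ$ and the difference $\Tr(P_vY)-\xi(v)$ is the same for all $v\in R$.
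\end{definition}

This relation is preserved by real linear combinations, and by adding a constant to $\xi$.

\begin{lemma}\label{lem:correct}
Let $S$ be good, let $\xi\in\R^U$ be fixed, and let $W$ be a uniformly random subset of $U$ of size $f$. With probability at least $1-e^{-5L}$, some $Y$ with $\|Y\|\leq\|\xi\|_\infty/(4\tau)$ fits $\xi$.
\end{lemma}

\begin{proof}
For $u\in U$ let $g_u=O_u-QO_uQ$, and let $\kappa$ be the Gram matrix of the $g_u$. The map $Z\mapsto Z-QZQ$ is an orthogonal projection and the $O_u$ are orthonormal. Hence $0\preceq\kappa\preceq I$ and
\begin{equation}\label{eq:gram}
\Tr(O_vQO_uQ)=(I-\kappa)(v,u).
\end{equation}
Let $\Pi=I-Q$. Since $S$ is good, $\fro{\Pi P_u}^2=1-\theta X(u,u)\leq k/d+\tau\leq2k/d$. Also $\fro{\alpha\Pi}\leq\sqrt k/d$. It follows that
\[
\kappa(u,u)=\fro{g_u}^2\leq2\fro{\Pi O_u}^2\leq\ell:=5k/d.
\]
Consequently $|\kappa(v,u)|\leq\ell$, and $\sum_u\kappa(v,u)^2\leq\kappa(v,v)\leq\ell$ because $\kappa^2\preceq\kappa$.

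Let $\rho=\beta^3kL^2/d\leq1$ and $h=\lceil\log_2d\rceil$. Take independent bits $\delta_{j,u}$ with mean $\rho$, for $0\leq j\leq h$ and $u\in U$. Their sum has mean at most $3L\rho N\leq f/2$, so by the Chernoff bound it is at most $f$ except with probability $e^{-f/6}$. In that case we form $W$ by taking all $u$ for which some $\delta_{j,u}$ is $1$, and adding random elements until the size is $f$. Otherwise we choose $W$ afresh and count this as a failure. By symmetry $W$ is uniformly distributed. From now on, $\delta_{j,v}=0$ for all $j$ and all $v\in R$.

Put $\xi_0=\xi$, and for $j=1,\ldots,h$ define
\[
Z_j=\sum_{u\in U}\Big(1-\frac{\delta_{j,u}}\rho\Big)\xi_{j-1}(u)\,O_u,\qquad
\xi_j(v)=\sum_{u\in U}\Big(1-\frac{\delta_{j,u}}\rho\Big)\xi_{j-1}(u)\,\kappa(v,u).
\]
Given $\xi_{j-1}$, both are sums of independent terms with mean zero. We apply Fact~\ref{ft:bernstein}(1) to $Z_j$ with $b=\|\xi_{j-1}\|_\infty/\rho$ and $V=d\|\xi_{j-1}\|_\infty^2/\rho$, as Lemma~\ref{lem:frame} allows. We apply it to each $\xi_j(v)$ with $b=\ell\|\xi_{j-1}\|_\infty/\rho$ and $V=\ell\|\xi_{j-1}\|_\infty^2/\rho$. Since $L/\rho\leq d$ and $\ell L/\rho\leq5/\beta^3$, we obtain
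\[
\|Z_j\|=O\big(\sqrt{dL/\rho}\big)\|\xi_{j-1}\|_\infty,\qquad\|\xi_j\|_\infty\leq\tfrac12\|\xi_{j-1}\|_\infty.
\]
For $v\in R$, equation (\ref{eq:gram}) gives $\Tr(O_vQZ_jQ)=\xi_{j-1}(v)-\xi_j(v)$. So $Y'=\sum_jQZ_jQ$ has norm $O(\sqrt{dL/\rho})\|\xi\|_\infty$, and $\Tr(O_vY')=\xi(v)-\xi_h(v)$ on $R$. The remaining error satisfies $\|\xi_h\|_2\leq\sqrt N2^{-h}\|\xi\|_\infty\leq\|\xi\|_\infty$.

We remove this error exactly, using the bits $\delta_{0,u}$. Regard the $g_u$ as vectors in $\R^{d^2}$, so that $\sum_ug_ug_u^T\preceq I$. Fact~\ref{ft:bernstein}(1) with $b=\ell$ and $V=\rho\ell$ gives $\|\sum_u(\rho-\delta_{0,u})g_ug_u^T\|\leq\rho/2$. Therefore
\[
\sum_{u\in R}g_ug_u^T\preceq\sum_{u\in U}(1-\delta_{0,u})g_ug_u^T\preceq(1-\rho)I+\frac\rho2I.
\]
So the submatrix of $\kappa$ indexed by $R$ has norm at most $1-\rho/2$. By (\ref{eq:gram}), the Gram matrix of $\{QO_uQ:u\in R\}$ has all eigenvalues at least $\rho/2$. Hence some linear combination $Y''$ of these matrices has $\Tr(O_vY'')=\xi_h(v)$ on $R$ and $\fro{Y''}\leq\sqrt{2/\rho}\,\|\xi_h\|_2$.

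Let $Y=(Y'+Y'')/\sqrt{1-\mu}$. Since $P_v=\sqrt{1-\mu}\,O_v+\alpha I$, we have $\Tr(P_vY)=\xi(v)+\alpha\Tr(Y)$ on $R$, so $Y$ fits $\xi$. Moreover $\sqrt{dL/\rho}=1/(\sqrt\beta\,\tau)$, which gives the required bound on $\|Y\|$ for large $\beta$. The total probability of failure is at most $(h(N+1)+1)e^{-10L}+e^{-f/6}\leq e^{-5L}$.
\end{proof}

\subsection{Constructing the factorization}

We first treat a single column in which every entry is either zero or not much below $1$.

\begin{lemma}\label{lem:column}
Let $a\in\R^{N-f}$ have at most $k$ zero entries. Suppose that its other entries are at least $1-\eta$ and satisfy $\sum_{i:a_i\neq0}(a_i-1)^2\leq s$. Let $\pi$ be a uniformly random injection from $\{1,\ldots,N-f\}$ to $\Z_N$. With probability at least $1-e^{-2L}$, there is an $F\succeq0$ with $\Tr(P_{\pi(i)}F)=a_i$ for all $i$.
\end{lemma}

\begin{proof}
We reveal $\pi$ in three stages. First we reveal its values on the zeros of $a$, and let $S$ be the set of these values. By Lemma~\ref{lem:good} we may assume that $S$ is good. For $u\in U$ define
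\[
G_u=\frac{QP_uQ}{\theta^2(X(u,u)^2-\mu)},\qquad\mbox{so that}\qquad0\preceq G_u\preceq2QP_uQ.
\]
For $v\in U$ we have $\Tr(P_vG_u)=|X(u,v)|^2/(X(u,u)^2-\mu)$. As a function of $v$, this is a constant plus $e_u+\xi^u$. Here $e_u$ is the standard basis vector, $\xi^u(u)=0$, and
\[
\xi^u(v)=\frac{|X(u,v)|^2-\mu}{X(u,u)^2-\mu}\qquad(v\neq u).
\]
The numerator is at most $2\sqrt\mu\,\tau+\tau^2\leq3\tau/\sqrt d$ in absolute value, so $\|\xi^u\|_\infty\leq4\tau/\sqrt d$. We also define $\xi^\circ(v)=X(v,v)-1$, for which $\|\xi^\circ\|_\infty\leq\tau$.

Next we reveal the complement $W$ of the image of $\pi$, which is a uniformly random subset of $U$ of size $f$. By Lemma~\ref{lem:correct} and a union bound, we may fix matrices $Y_u$ fitting $\xi^u$ and $Y_\circ$ fitting $\xi^\circ$, with $\|Y_u\|\leq1/\sqrt d$ and $\|Y_\circ\|\leq1/4$. Then $G_u-Y_u$ fits $e_u$. The matrix $F_0=Q/\theta-Y_\circ$ satisfies
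\[
\tfrac34Q\preceq F_0\preceq\tfrac32Q,
\]
and $\Tr(P_vF_0)$ has the same value $c_0\in(0,3/2]$ for all $v\in R$.

Let $\bar G$ and $\bar Y$ be the averages of $G_u$ and $Y_u$ over $u\in R$. The average of these $e_u$ is constant on $R$, so $\bar G-\bar Y$ fits the zero vector. Since $|R|\geq N/2$, Lemma~\ref{lem:frame} gives
\begin{equation}\label{eq:avg}
\frac1{|R|}\sum_{u\in R}P_u\preceq\frac2dI,\qquad\|\bar G\|\leq\frac4d,\qquad\frac1{|R|}\sum_{u\in R}(G_u-\bar G)^2\preceq\frac1{|R|}\sum_{u\in R}G_u^2\preceq\frac8dI.
\end{equation}

Finally we reveal the rest of $\pi$, which is a uniformly random bijection from the support of $a$ to $R$. Define $\Delta\in\R^R$ by $\Delta_{\pi(i)}=a_i-1$. The matrix
\[
F_1=\sum_{u\in R}\Delta_u\big((G_u-\bar G)-(Y_u-\bar Y)\big)
\]
fits $\Delta$. Write $F_1=G^++H$, where $G^+=\sum_{\Delta_u>\eta}\Delta_uG_u\succeq0$ and
\[
H=-\sum_{\Delta_u>\eta}\Delta_u\bar G+\sum_{|\Delta_u|\leq\eta}\Delta_u(G_u-\bar G)-\sum_{u\in R}\Delta_u(Y_u-\bar Y).
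\]
We have $\sum_{\Delta_u>\eta}\Delta_u\leq s/\eta$, so the first sum has norm at most $4s/(\eta d)$, and $\Tr(G^+)\leq2s/\eta$. Fact~\ref{ft:bernstein}(2) applies to the second sum with $b=2\eta$ and $V=8s/d$, and to the third with $b=2\sqrt{s/d}$ and $V=s/d$. As $\eta L=1/\beta$ and $d\geq CsL^5$, we get
\[
\|H\|\leq\frac{4s}{\eta d}+O\big(\eta L+L\sqrt{s/d}\big)\leq\frac1{10}.
\]

Let $c_1$ be the constant with $\Tr(P_vF_1)=\Delta_v+c_1$ on $R$. Averaging over $v\in R$, and using (\ref{eq:avg}) and $\Delta_v\geq-\eta$, we find
\[
c_1\leq\frac2d\Tr(G^+)+\|H\|+\eta\leq\frac15.
\]
Put $\lambda=(1-c_1)/c_0\geq1/2$ and $F=F_1+\lambda F_0$. Then $\Tr(P_vF)=1+\Delta_v$ for $v\in R$. Since $F=QFQ$, we also have $\Tr(P_vF)=0$ for $v\in S$. Since $H=QHQ$, we have $F\succeq(\frac38-\frac1{10})Q\succeq0$. The total probability of failure is at most $(N+2)e^{-5L}+2e^{-10L}\leq e^{-2L}$.
\end{proof}

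The general case follows by convexity.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A$ be a nonnegative $n$-by-$m$ matrix, and let $s\geq1$ satisfy $\sum_i(A(i,j)-1)^2\leq s$ for every $j$. Then $\prank(A)\leq q+1$ for every prime power $q\geq\sqrt n+Cs\ln^5(2mn)$. In particular,
\[
\prank(A)\leq\sqrt n+O\big(s\log^5(2mn)+n^{0.263}\big).
\]
\end{theorem}

\begin{proof}
If $q\geq n$ the first claim is trivial, so assume (\ref{eq:q}). By (\ref{eq:params}) we can append all-ones rows until $A$ has $N-f$ rows.

Let $a$ be a column. At most $s/\eta^2\leq k$ of its entries are below $1-\eta$. For $t\in[0,1)$, obtain $a^t$ from $a$ by replacing each such entry $a_i$ with $1$ if $t<a_i$, and with $0$ otherwise. Then $a=\int_0^1a^t\,dt$. There are at most $n+1$ distinct vectors $a^t$, and each satisfies the hypotheses of Lemma~\ref{lem:column}.

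Over all columns we obtain at most $m(n+1)\leq e^L$ vectors, so some injection $\pi$ works for all of them. The set $\{(\Tr(P_{\pi(i)}F))_i:F\succeq0\}$ is convex, and hence contains every column of $A$. This is a PSD-factorization of size $d=q+1$.

For the second claim we use the theorem of Baker, Harman and Pintz \cite{BHP01} that $[x-x^{0.525},x]$ contains a prime for all large $x$.
\end{proof}

\section{Tightness of the bound}

\subsection{The worst case}

A block construction shows that the cost of zeros really does add to the term $\sqrt n$.

\begin{proposition}\label{prop:worst}
Let $n\geq4$ and $1\leq k\leq n/2$. There is an $n$-by-$n$ Boolean matrix $A$ with at most $k+1$ zeros per column and $\prank(A)\geq\sqrt n+k/2$.
\end{proposition}

\begin{proof}
Take
\[
A=\begin{bmatrix}J&J-I_{n-k}\\I_k&0\end{bmatrix}.
\]
The upper right block has full rank. By Fact~\ref{ft:lower}, $\prank(A)\geq\sqrt{n-k}+k\geq\sqrt n-k/\sqrt n+k$.
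\end{proof}

\begin{corollary}
Let $n^{0.263}\leq s\leq n$. Among nonnegative $n$-by-$n$ matrices whose columns are within squared distance $s$ of the all-ones vector, the largest PSD-rank lies between $\sqrt n+\Omega(s)$ and $\sqrt n+O(s\log^5n)$. The same holds for Boolean matrices with at most $s$ zeros per column.
\end{corollary}

\subsection{Random matrices}

The lower bound for random matrices rests on the fact that an approximate factorization can be described with few parameters.

\begin{lemma}\label{lem:sketch}
Let $A$ be an $n$-by-$n$ matrix with entries in $[0,K]$, where $n\geq2$. Suppose $\prank(A)\leq r\leq n$ and $0<\eps\leq K$. Then for $t=O(K^2\eps^{-2}\log n)$ there are complex $r$-by-$t$ matrices $X_i$ and $Y_j$ such that $\big|\fro{X_i^*Y_j}^2-A(i,j)\big|<\eps/2$ for all $i,j$.
\end{lemma}

\begin{proof}
A PSD-factorization gives $A(i,j)=\fro{E_i^{1/2}F_j^{1/2}}^2$. Let $\delta=\eps/(7K)$. Fact~\ref{ft:jl}, applied to the rows of all these products, gives an $r$-by-$t$ matrix $G$ such that multiplication by $G$ on the right preserves their squared Frobenius norms up to $1\pm\delta$. Applying it again to the columns of the matrices $E_i^{1/2}F_j^{1/2}G$ gives a matrix $G'$ such that multiplication by $G'^*$ on the left does the same. Take $X_i=E_i^{1/2}G'$ and $Y_j=F_j^{1/2}G$. The error is at most $3\delta K<\eps/2$.
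\end{proof}

\begin{theorem}\label{thm:random}
Fix $K>1$. Let $A$ be an $n$-by-$n$ matrix whose entries are independent copies of a random variable $a\in[0,K]$ with mean $1$ and variance $\sigma^2$. The distribution may depend on $n$, and we assume $\sigma^2n\to\infty$. Then with probability $1-o(1)$,
\[
\max\left\{(1-o(1))\sqrt n,\ \Omega\Big(\frac{\sigma^2n}{\log^3n}\Big)\right\}\leq\prank(A)\leq(1+o(1))\sqrt n+O(\sigma^2n\log^5n),
\]
where the constants depend only on $K$.
\end{theorem}

\begin{proof}
By the scalar case of Fact~\ref{ft:bernstein}(1), with probability $1-o(1)$ every column is within squared distance $2\sigma^2n+O(\log n)$ of the all-ones vector. The upper bound then follows from Theorem~\ref{thm:main}.

For the first lower bound, note that $a$ takes no value with probability more than $1-\sigma^2/K^2$. In the span of the first $j-1$ columns, some $n-j+1$ coordinates are determined by the others. So column $j$ lies in this span with probability at most $(1-\sigma^2/K^2)^{n-j+1}$. Summing over $j$ gives $\E[n-\rank(A)]\leq K^2/\sigma^2=o(n)$. Now apply Markov's inequality and Fact~\ref{ft:lower}(1).

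For the second lower bound, let $\nu$ be a median of $a$. We have
\[
\sigma^2\leq\E(a-\nu)^2\leq\frac{\sigma^2}4+\int_{\sigma/2}^K2\eps^2\Pr[|a-\nu|\geq\eps]\,\frac{d\eps}\eps.
\]
Since $\ln(2K/\sigma)=O(\log n)$, some $\eps\in[\sigma/2,K]$ has $\eps^2\Pr[|a-\nu|\geq\eps]=\Omega(\sigma^2/\log n)$. Suppose that the upper tail carries at least half of this probability; the other case is symmetric. Then $p=\Pr[a\geq\nu+\eps]$ satisfies $p\leq1/2$ and $p\eps^2=\Omega(\sigma^2/\log n)$.

Let $t=O(\eps^{-2}\log n)$ be as in Lemma~\ref{lem:sketch}, and let $r=\lfloor pn/(24t\ln n)\rfloor$. We show that $\prank(A)>r$ with probability $1-o(1)$; we may assume $r\geq1$. The $n^2$ expressions
\[
\fro{X_i^*Y_j}^2-\nu-\eps/2
\]
are polynomials of degree $4$ in $4nrt\leq n^2$ real variables. By Fact~\ref{ft:warren}, for large $n$ they take at most $(n^3)^{4nrt}\leq e^{pn^2/2}$ sign patterns.

If $\prank(A)\leq r$, then by Lemma~\ref{lem:sketch} one of these patterns has $A(i,j)>\nu$ at all its positive positions, and $A(i,j)<\nu+\eps$ at all other positions. For a fixed pattern, each entry meets its condition with probability at most $1-p$, independently. Hence
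\[
\Pr[\prank(A)\leq r]\leq e^{pn^2/2}(1-p)^{n^2}\leq e^{-pn^2/2}=o(1).
\]
Finally, $r+1=\Omega(p\eps^2n/\log^2n)=\Omega(\sigma^2n/\log^3n)$.
\end{proof}

\begin{example}
Let each entry be $0$ with probability $p\leq1/2$ and $1$ otherwise, where $pn\to\infty$. After rescaling, Theorem~\ref{thm:random} shows that the PSD-rank is $\tilde\Theta(\sqrt n+pn)$. It is $(1+o(1))\sqrt n$ if $pn=o(\sqrt n/\log^5n)$.
\end{example}

\begin{example}
Let each entry be $1+\eps$ or $1-\eps$ with equal probability, where $\eps\leq1/2$ and $\eps^2n\to\infty$. The PSD-rank is $\tilde\Theta(\sqrt n+\eps^2n)$. All entries are within a factor $3$ of each other, so the mutual information bound and the three new lower bounds of \cite{LWW17} are all $O(1)$ for this matrix.
\end{example}

\section{Applications to specific matrices}

\subsection{Complements of sparse matrices}

The nonequality matrix is the complement of a perfect matching. Theorem~\ref{thm:main} and Fact~\ref{ft:lower}(1) allow us to replace the matching by any sparse bipartite graph of nearly full rank.

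\begin{corollary}
Let $B$ be an $n$-by-$n$ Boolean matrix of rank $(1-o(1))n$ with $o(\sqrt n/\log^5n)$ ones per column. Then $\prank(J-B)=(1+o(1))\sqrt n$.
\end{corollary}

\subsection{Disjointness of small sets}

For disjointness of arbitrary subsets of $\{1,\ldots,n\}$, the PSD-rank equals the rank $2^n$ \cite{LWW17}. For singletons, disjointness is the same as nonequality. Let $D_{n,k}$ be the disjointness matrix for subsets of size $k$. We show that for constant $k$ it behaves like nonequality.

\begin{theorem}
For $1\leq k\leq n^{1/13}$ and $n\to\infty$, we have $\binom nk^{1/2}\leq\prank(D_{n,k})\leq\big((1+o(1))\sqrt n\big)^k$. In particular, $\prank(D_{n,k})=\Theta(n^{k/2})$ for fixed $k$.
\end{theorem}

\begin{proof}
The matrix $D_{n,k}$ has full rank for $n\geq2k$ \cite{Got66}, which gives the lower bound. Define an $n$-by-$\binom nk$ Boolean matrix by $A(i,y)=1$ if and only if $i\notin y$. Theorem~\ref{thm:main} gives
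\[
\prank(A)\leq\sqrt n+O(k^6\log^5n+n^{0.263})=(1+o(1))\sqrt n.
\]
Since $D_{n,k}(x,y)=\prod_{i\in x}A(i,y)$, the matrix $D_{n,k}$ is a submatrix of $A^{\otimes k}$.
\end{proof}

\subsection{Making an approximation exact}

Our last application removes the error from an approximate factorization, at the price of a constant shift.

\begin{corollary}
Let $A$ and $\tilde A$ be nonnegative $n$-by-$n$ matrices that differ by at most $\eps\leq1$ in each entry. Then
\[
\prank(A+J)\leq\prank(\tilde A)+(1+o(1))\sqrt n+O(\eps^2n\log^5n).
\]
\end{corollary}

\begin{proof}
Write $A+J=\tilde A+(J+A-\tilde A)$, and apply Theorem~\ref{thm:main} to the second term with $s=\max\{1,\eps^2n\}$.
\end{proof}

We do not know whether the logarithmic factor in Theorem~\ref{thm:main}, and with it the dependence on the number of columns, can be removed. We also do not know whether the term $n^{0.263}$ can be removed for every $n$.

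\end{document}
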